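\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm,natbib,fullpage}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Jcal}{\mathcal{J}}
\newcommand{\Ical}{\mathcal{I}}
\newcommand{\Xcal}{\mathcal{X}}
\newcommand{\Fcal}{\mathcal{F}}
\newcommand{\Rcal}{\mathcal{R}}
\newcommand{\Lcal}{\mathcal{L}}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sd}{sd}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}

\title{A sharp threshold for the joint rank in multi-view subspace learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
To split multi-view data into joint and individual parts, one must decide how many directions the views share. We determine when this joint rank can be learned. For signals $X_k\in\R^{n\times p_k}$ in standard Gaussian noise, it can be recovered exactly, in polynomial time, once $\sum_k\|X_k^\top u\|^4/(np_k)$ exceeds one by a fixed margin for every joint unit vector $u$. The constant one cannot be lowered. The threshold is the same for every fixed angle between the individual subspaces, the ranks may be a small constant fraction of $n$, and each view may be undetectable on its own. Below the threshold, the joint rank can still be estimated up to a fractional power of the signal rank, at every rank-to-dimension ratio. For two views with flat spectra we find the exact minimax exponent, which is a harmonic measure. For fixed ranks we classify the signal geometries that can be told apart. Our estimators use a bootstrap that adds imaginary noise, and they do not estimate any subspace.
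\end{abstract}

\maketitle

\section{Introduction}

Many studies measure the same subjects on several platforms and ask which sources of variation the platforms have in common. In the model of \citet{lock2013}, each view is a low-rank signal plus noise, and the common part is the intersection of the signal column spaces. Its dimension, the joint rank, determines the rest of the decomposition, and much of the methodology is devoted to choosing it \citep{feng2018,gaynanova2019,prothero2024}.

\citet{sergazinov2024} asked how the ranks, the principal angles and the noise level decide whether joint signals can be told from individual ones. They estimate the subspace of each view and read the joint rank from the product of the two projections. Take two $n\times p$ views with $p\ge n$, unit noise and individual subspaces at angle $\theta$. Their bounds separate the joint directions when the marginal ranks are correct and the signal singular values exceed a multiple of $n^{1/2}/\theta^2+p^{1/2}/\theta$.

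This sufficient condition leaves open what is necessary. Must each view reveal its own subspace? Do aligned individual signals raise the signal strength that is needed? Is anything left to learn when the ranks are large and the signals weak?

\subsection{Our contributions}
Our main result is a sharp threshold for exact recovery of the joint rank (Theorem~\ref{thm:threshold}). With $K$ equally informative views it lies at joint singular value $(np/K)^{1/4}$, below the level $(np)^{1/4}$ at which one view becomes detectable. This is the known threshold for detecting a shared signal when there are \emph{no} individual signals. Unknown individual signals therefore do not move it, even when they are strong, closely aligned, and as numerous as a small fraction of $n$.

For fixed ranks we also give an answer for each instance (Theorem~\ref{thm:blocks}). The signals split into irreducible blocks. A block above an explicit threshold is identified completely, including its weakest components and all its principal angles. A block below it cannot be detected consistently.

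Below the threshold, joint directions can still be counted approximately. For signals of rank $r$, the minimax error lies between two powers of $r$ with exponents in $(0,1)$ (Theorem~\ref{thm:count}). A large rank thus makes the \emph{proportion} of joint directions estimable at any fixed noise level. For two views with flat spectra we compute the exponent exactly (Theorem~\ref{thm:exponent}).

\subsection{Related works}
\citet{yangma2025} and \citet{song2026} study minimax estimation of the joint subspace. \citet{kimjung2026} test for joint components, and \citet{yoon2026} select a shared rank by thresholding sample principal angles. To our knowledge, no earlier result recovers the joint rank, in the presence of unknown aligned individual signals, from views that are each undetectable.

Without individual signals, our threshold is that of an optimally weighted singular value decomposition of the concatenated views \citep{hong2023,baharav2025}. Thresholds for detecting or estimating correlated rank-one signals are given by \citet{keup2025}, \citet{du2026} and \citet{yangsenlu2026}. The operator in \eqref{eq:rho} below appears in \citet{rossetti2023}, for a symmetric model with known couplings. These works concern the presence and direction of a signal. Here the geometry is unknown, and we must decide how many directions coincide exactly.

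Several of our tools are borrowed. Imaginary noise gives unbiased estimators for functions of a normal mean \citep{stefanski2005}. Non-Hermitian noise leaves outlying eigenvalues in place \citep{tao2013}, a fact used statistically by \citet{chen2021}. Polynomial approximation and moment matching are standard for nonsmooth functionals \citep{lepski1999,wuyang2019}, and were applied to the spectrum of one matrix by \citet{kong2017} and \citet{thepaut2024}. Complex analysis determines minimax exponents in population recovery \citep{polyanskiy2017}. Our detection lower bounds use the second moment method \citep{perry2018,chevreuil2018}.

\section{Model}

\subsection{Notation}
We write $\|A\|_2$ for the spectral norm and $P_{\mathcal A}$ for the projection onto a subspace $\mathcal A$. The transpose $A^\top$ never includes complex conjugation.

Let $f=\sum_wf_ww$ be a real polynomial in noncommuting variables $x_1,\dots,x_K$, where $w$ ranges over words, and let $f^{(d)}$ be its homogeneous part of degree $d$. Put
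\[
|f|=\Big(\sum_wf_w^2\Big)^{1/2},\qquad |f|_1=\sum_d|f^{(d)}|,\qquad \varrho(f)=\lim_{j\to\infty}|f^j|_1^{1/j}.
\]
For homogeneous $f,h$ we have $|fh|=|f||h|$. Hence $|\cdot|_1$ is submultiplicative, the limit exists, and $\varrho(f)\le|f|_1$.

Positive constants $C,c$ may change from line to line. They depend only on quantities declared fixed, and never on $n$, $p_k$, the ranks or the signals. Running times count arithmetic operations and Gaussian draws.

\subsection{Setup}
Fix $K\ge2$ and $\gamma\in(0,1]$. We observe
\[
Y_k=X_k+Z_k\in\R^{n\times p_k},\qquad p_k\ge\gamma n,\qquad k=1,\dots,K.
\]
There is no upper bound on $p_k$. The signals $X=(X_1,\dots,X_K)$ are deterministic, and all noise entries are independent $N(0,1)$. Known view-specific variances reduce to this case by rescaling. Let
\[
\Jcal=\bigcap_k\col(X_k),\qquad r_\Jcal=\dim\Jcal,\qquad P_k=P_{\col(X_k)},\qquad M_k=M_k(X)=\frac{X_kX_k^\top}{(np_k)^{1/2}}.
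\]
The individual subspaces are $\Ical_k=\col(X_k)\cap\Jcal^\perp$. The scaling of $M_k$ puts the single-view threshold at one. For fixed rank and aspect ratio, if $\|M_k\|_2$ stays below one, the leading singular vectors of $Y_k$ are asymptotically orthogonal to the signal \citep{benaych2012}.

For $\kappa\ge1$, $\theta\in(0,\pi/2]$ and $s\ge0$, let $\Xcal_n(s,\theta,\kappa,r)$ be the class of signals that satisfy the following.

\begin{assumption}[Rank and scale]
Each $X_k$ has rank at most $r$, and the nonzero eigenvalues of $M_k$ lie in $[1/\kappa,\kappa]$.
\end{assumption}

\begin{assumption}[Separation]\label{a:angle}
Every unit vector $u\perp\Jcal$ has $\min_k\|P_ku\|\le\cos(\theta/2)$.
\end{assumption}

\begin{assumption}[Joint strength]\label{a:strength}
Every unit vector $u\in\Jcal$ has $\sum_k(u^\top M_ku)^2\ge s^2$.
\end{assumption}

For two views, Assumption~\ref{a:angle} says exactly that the principal angles between $\Ical_1$ and $\Ical_2$ are at least $\theta$. For more views it allows partially shared directions. Assumption~\ref{a:strength} involves only the joint parts $P_\Jcal X_k$.

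\section{Counting Joint Directions Without Estimating Them}

\subsection{Polynomials of the views in the noiseless setting}
The matrix $K^{-1}\sum_kP_k$ is the identity on $\Jcal$ and has norm at most $1-K^{-1}\sin^2(\theta/2)$ on $\Jcal^\perp$. Take $l$ large, and then a polynomial $h$ with $h(0)=0$ that is close enough to one on $[1/\kappa,\kappa]$. For any prescribed $\epsilon>0$, the polynomial $\Pi=\{K^{-1}\sum_kh(x_k)\}^l$ then satisfies
\begin{equation}\label{eq:Pi}
\|\Pi(M)-P_\Jcal\|_2\le\epsilon\qquad\text{throughout }\Xcal_n(0,\theta,\kappa,n).
\end{equation}
Thus $r_\Jcal$ is the number of large eigenvalues of the symmetric matrix $\Pi(M)$, and $\Pi$ does not depend on $n$. This leads us to functionals
\[
\tau(X)=\tr g\big(F(M_1,\dots,M_K)\big),
\]
where $F$ is a fixed noncommutative polynomial and $g$ is a univariate polynomial that imitates a step.

\subsection{Analysis in the noisy setting}
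Since $\tau$ is a polynomial in the entries of $X$, it can be evaluated at complex matrices. Let $Z'$ be an independent copy of the noise and set
\[
\widehat\tau=\E\{\tau(Y+\mathrm iZ')\mid Y\}.
\]

\begin{theorem}[Imaginary noise]\label{thm:variance}
Fix $\kappa$, $a$ and a polynomial $F$ without constant term. The following hold for all large $n$, all signals with $\max_k\|M_k\|_2\le\kappa$, and all real polynomials $g$ of degree $D\in[1,a\log n]$.
\begin{enumerate}
\item $\E\widehat\tau=\tau(X)$, and $\sd(\widehat\tau)\le C^D\sup_{|z|\le1}|g(z)|$.
\item Fix $b$ and a finite union $\Omega$ of open discs with disjoint closures. Suppose one of them, $\Omega_0$, has center zero and radius greater than $\varrho(F)$. There is $q>0$ such that, if $\max_k\rank(X_k)\le qn$ and $\|(z-F(M))^{-1}\|_2\le b$ for all $z\notin\Omega$, then $\sd(\widehat\tau)\le C\sup_{\Omega}|g'|$.
\item Under the conditions of (2), with $\Omega$ symmetric about the real axis, the number of eigenvalues of $F(M)$ outside $\Omega_0$ can be found from $Y$ in polynomial time, with error probability at most $C/n$.
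\end{enumerate}
\end{theorem}

The noise thus obscures only a disc of radius $\varrho(F)$ in the spectrum of $F(M)$. This radius depends on the coefficients of $F$ alone, and we are free to design $F$. All proofs are in Appendix~\ref{sec:proofs}.

\subsection{The threshold for exact recovery}

\begin{theorem}[Sharp threshold]\label{thm:threshold}
Fix $s,\theta,\kappa$. For an estimator $\widehat r$, let $e_n(\widehat r,r)$ be the supremum of $\Pr(\widehat r\ne r_\Jcal)$ over $\Xcal_n(s,\theta,\kappa,r)$.
\begin{enumerate}
\item If $s>1$, there are $q>0$ and a polynomial-time estimator with $e_n(\widehat r,qn)\le C/n$.
\item If $0<s<1$ and $\kappa\ge(2K)^{1/2}/s$, every estimator has $\liminf_ne_n(\widehat r,1)>0$. This remains true when the rank and singular value of each view are known.
\item If $1<s\le\kappa$, $p_1=n$, and $r$ is an integer with $8s^2\theta^4n\le r\le\gamma n/2$, every estimator has $e_n(\widehat r,r)\ge1/3$.
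\end{enumerate}
\end{theorem}

By the first two parts, the critical strength is $s=1$ at every angle. By the third, the angle limits the rank-to-dimension ratio instead, so a restriction such as $r\le qn$ is needed. The estimator does not use the marginal ranks. Applied to a subset of the views that satisfies the assumptions, it gives the dimension of the subspace that the subset shares.

Part (2) concerns the worst case. To describe every instance of fixed rank, call a tuple $A=(A_1,\dots,A_K)$ of positive semidefinite $d\times d$ matrices a \emph{configuration}. Let $\Xcal_n(A)$ consist of the signals with $M_k=UA_kU^\top$ for all $k$ and some $U\in\R^{n\times d}$ with orthonormal columns. The configuration determines all singular values, principal angles and shared ranks.

The space $\R^d$ is an orthogonal sum of minimal subspaces invariant under every $A_k$. The restrictions of $A$ to these subspaces are its \emph{blocks}. They are unique up to order and orthogonal equivalence. Define
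\begin{equation}\label{eq:rho}
\rho(B)=\Big\|\sum_kB_k\otimes B_k\Big\|_2,
\end{equation}
and let $A^+$ be the direct sum of the blocks $B$ of $A$ with $\rho(B)>1$.

\begin{theorem}[Identifiable configurations]\label{thm:blocks}
Fix configurations $A$ and $A'$, neither having a block with $\rho=1$. There is a test between $\Xcal_n(A)$ and $\Xcal_n(A')$ whose worst-case errors tend to zero if and only if $A^+$ and $(A')^+$ are not orthogonally equivalent. In that case a polynomial-time test exists.
\end{theorem}

For example, take two rank-one views with eigenvalues $\lambda_1,\lambda_2$ at angle $\alpha\in(0,\pi/2)$. They form one block, and $\rho$ is the largest eigenvalue of
\[
\begin{pmatrix}\lambda_1^2&\lambda_1\lambda_2\cos^2\alpha\\ \lambda_1\lambda_2\cos^2\alpha&\lambda_2^2\end{pmatrix}.
\]
If $\lambda_1>1$, then $\lambda_2$ and $\alpha$ are identified however small $\lambda_2>0$ is. At $\alpha=\pi/2$ the block splits, and a second signal with $\lambda_2<1$ cannot be detected. Alignment between individual signals can therefore help. The theorem also shows that the marginal ranks can be unidentifiable in a class where the joint rank is recovered exactly.

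\subsection{Minimax bounds below the threshold}
For a class $\Xcal$ of signals, let $\Rcal(\Xcal)=\inf_{\widehat r}\sup_{X\in\Xcal}\E|\widehat r-r_\Jcal|$. For $0<t<1$ and $0<\theta<\pi/2$, define
\[
\omega(t,\theta)=\Pr\big\{\text{planar Brownian motion from $1$ hits $[0,\cos^2\theta]$ before the circle }|z|=1/t\big\}.
\]
This harmonic measure lies strictly between zero and one.

\begin{theorem}[Approximate counting]\label{thm:count}
Fix $s,\theta,\kappa$ and write $\Rcal=\Rcal\{\Xcal_n(s,\theta,\kappa,r)\}$.
\begin{enumerate}
\item For large $n$ and all $1\le r\le n$, we have $\Rcal\le Cr^{1-c}$, attained in polynomial time. If $K=2$, then $\Rcal\le Cr^{1-c\theta}$ uniformly in $\theta$.
\item Let $0<s<1$, $\kappa\ge(2K)^{1/2}/s$, $\theta<\pi/2$, and $r\to\infty$ with $r\le n$. Then $\Rcal\ge r^{\omega(t,\theta)-o(1)}$ with $t=s^2/(2-s^2)$. Also, $\Rcal\ge cr^{1-C\theta}$ for large $n$, uniformly over all sufficiently small $\theta$.
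\end{enumerate}
\end{theorem}

For two views as in part (2), with an angle that may depend on $n$, the proportion $r_\Jcal/r$ can therefore be estimated consistently if and only if $\theta\log r\to\infty$.

The exponent $\omega$ is exact when the geometry is the only unknown. For positive $\lambda=(\lambda_1,\dots,\lambda_K)$, let $\Fcal_n(\lambda,\theta,r)$ be the class of signals that satisfy Assumption~\ref{a:angle} and have $M_k=\lambda_kP_k$ and $\rank(X_k)=r$ for all $k$.

\begin{theorem}[Exact exponent]\label{thm:exponent}
Let $K=2$, and fix $\theta<\pi/2$ and $\lambda$ with $\lambda_1^2+\lambda_2^2<1$. If $r\to\infty$ and $r/n\to0$, then
\[
\Rcal\{\Fcal_n(\lambda,\theta,r)\}=r^{\omega(t,\theta)+o(1)},\qquad t=\frac{\lambda_1\lambda_2}{\{(1-\lambda_1^2)(1-\lambda_2^2)\}^{1/2}}.
\]
\end{theorem}

The formula can be read from the product of projections. The joint eigenvalues of $P_1P_2$ sit at $1$, the others lie in $[0,\cos^2\theta]$, and the noise obscures a disc of radius $1/t$. As $\lambda_1^2+\lambda_2^2$ increases to one, the boundary of the disc approaches the point $1$ and the exponent falls to zero.

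\section{An Algorithm Based on Imaginary Noise}\label{sec:algorithm}

The estimator of Theorem~\ref{thm:threshold} has three steps.

\textbf{(i) Choice of polynomials.} Take
\begin{equation}\label{eq:F}
F=\Pi\cdot\sum_{a\in\mathcal A}h\Big(\sum_ka_kx_k\Big)\cdot\Pi,
\end{equation}
where $\mathcal A$ is a finite net of unit weight vectors. The outer factors, from \eqref{eq:Pi}, remove the individual directions but have large coefficients. The polynomial $h$ is nearly zero on a disc of radius slightly above one and increases along the real axis beyond it. It makes $\varrho(F)$ small while keeping the joint eigenvalues away from zero. Take $g$ of degree $O(\log n)$, close to one near the joint eigenvalues and close to zero near the others.

\textbf{(ii) Bootstrap.} Draw independent copies $Z_{(1)},\dots,Z_{(n_{\rm b})}$ of the noise and compute
\[
\overline\tau=\frac1{n_{\rm b}}\sum_{j=1}^{n_{\rm b}}\operatorname{Re}\tau(Y+\mathrm iZ_{(j)}).
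\]
By \eqref{eq:mc} below, polynomially many replicates give $\E(\overline\tau-\widehat\tau)^2\le1/n$.

\textbf{(iii) Rounding.} Return the integer nearest to $\overline\tau$.

The other upper bounds use the same bootstrap with different $F$ and $g$.

\section{Conclusion}

The joint rank is determined by the data once the views together detect the joint signal, provided the rank-to-dimension ratio is small enough. Below that threshold the proportion of joint directions can still be learned when the rank grows.

Several questions remain. We assume Gaussian noise of known variance. We do not identify the best $q$ in Theorem~\ref{thm:threshold}, or the exact exponent for unequal singular values. Finally, the degree of $F$ and the exponent of the running time can be large when $s$ is near one, $\theta$ is small or $\kappa$ is large. We make no claim about performance at moderate sample sizes.

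\appendix
\section{Technical details}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:variance}}
We first establish three lemmas. Let $G_k$ be independent $n\times p_k$ matrices with independent standard complex Gaussian entries, so that each entry $\xi$ has $\E\xi^2=0$ and $\E|\xi|^2=1$. Put $N_k=M_k(G)$ and $W_k=M_k(X+G)$. The first lemma is a form of the classical Segal--Bargmann isometry.

\begin{lemma}\label{lem:unbiased}
For every real polynomial $\tau$, we have $\E\widehat\tau=\tau(X)$ and $\operatorname{var}(\widehat\tau)\le\E\|\nabla\tau(X+G)\|^2$.
\end{lemma}

\begin{proof}
Write $\tau(X+z)=\sum_\alpha a_\alpha z^\alpha$. The function $\E(z+\mathrm iZ')^\alpha$ is the Hermite polynomial $\mathrm{He}_\alpha(z)$, so $\widehat\tau=\sum_\alpha a_\alpha\mathrm{He}_\alpha(Z)$. Both $\{\mathrm{He}_\alpha(Z)\}$ and $\{G^\alpha\}$ are orthogonal families with squared norms $\alpha!$. Hence the mean is $a_0$, the variance is $\sum_{\alpha\ne0}\alpha!a_\alpha^2$, and $\E\|\nabla\tau(X+G)\|^2=\sum_\alpha|\alpha|\alpha!a_\alpha^2$.
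\end{proof}

The next lemma is a finite-dimensional relative of the strong Haagerup inequality of \citet{kemp2007}. It matters that the loss is only polynomial in the degree.

\begin{lemma}\label{lem:norm}
Let $f$ be homogeneous of degree $d\ge1$, let $\gamma n\ge8d^2$, and put $m=\lceil\gamma n/(8d^2)\rceil$. Then
\[
\big(\E\|f(N)\|_2^{2m}\big)^{1/(2m)}\le26\gamma^{-1/2}d^{3/2}|f|.
\]
\end{lemma}

\begin{proof}
Fix unit vectors $x,y\in\mathbb C^n$ and let $S=x^\top f(N)y$. Expand $S^m$ over lists $w$ of $m$ words, writing $f_w$ for the product of their coefficients. Each term contains $L=2dm$ Gaussian factors, which we number from left to right. Give each factor a row end and a column end, and \emph{join} two ends if they share a summation index. There are $dm$ column joins and $(d-1)m$ row joins, each between consecutive factors. The other $2m$ row ends carry $x$ or $y$. Expand $\overline S{}^m$ in the same way over lists $w'$.

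By Wick's formula, $\E|S|^{2m}$ is a sum over $w,w'$ and bijections $\sigma$ from the factors of $S^m$ to those of $\overline S{}^m$ that preserve the view. For a given $\sigma$, each of $w,w'$ determines the other. By the Cauchy--Schwarz inequality, the sum of $|f_wf_{w'}|$ over the admissible pairs is at most $|f|^{2m}$.

Use $\sigma$ to copy the joins of $S^m$ onto the ends of $\overline S{}^m$. Together with the joins already there, they form disjoint paths and cycles. On summing over indices, a path contributes at most one in modulus, a row cycle contributes $n$, and a column cycle of view $k$ contributes $p_k$. The normalization of the $N_k$ supplies $1/n$ for each copied row join, $1/p_k$ for each copied column join of view $k$, and a further $n^{-m}$.

Add the copied joins from left to right. A join that closes a cycle has total weight one, and any other join has weight at most $1/(\gamma n)$. Suppose $\sigma(1),\dots,\sigma(j-1)$ are chosen and factors $j-1$ and $j$ are joined. The relevant end of $\sigma(j-1)$ is an endpoint of a path in the current graph. The new join closes a cycle only by reaching the other endpoint, so at most one value of $\sigma(j)$ does so. The first factor of each copy of $S$ has at most $L$ possible images. Summing over $\sigma$ gives
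\[
\E|S|^{2m}\le|f|^{2m}(L/n)^m\{1+L/(\gamma n)\}^L\le|f|^{2m}(2edm/n)^m,
\]
where we used $m\le\gamma n/(4d^2)$.

Now let $x,y$ be independent standard complex Gaussian vectors. For any matrix $A$, we have $\E|x^\top Ay|^{2m}=m!\,\E\|Ay\|^{2m}\ge(m!)^2\|A\|_2^{2m}$. Also $\E\|x\|^{2m}\le(n+m)^m$. Therefore
\[
\E\|f(N)\|_2^{2m}\le|f|^{2m}\Big\{\frac{e^2(n+m)^2}{m^2}\cdot\frac{2edm}n\Big\}^m\le|f|^{2m}(32e^3d^3/\gamma)^m,
\]
and $32e^3<26^2$.
\end{proof}

Write $X_k=U_k\Sigma_kV_k^\top$ for the compact singular value decomposition. Then $W_k=N_k+M_k+E_k+E_k^\top$ with $E_k=X_kG_k^\top/(np_k)^{1/2}$. Set
\[
\Lambda=1+\sum_k\big(\|N_k\|_2+p_k^{-1/2}\|G_k\|_2+n^{-1/2}\|G_kV_k\|_2\big).
\]
Lemma~\ref{lem:norm} with $d=1$ and the usual tail bound for the norm of a Gaussian matrix give
\begin{equation}\label{eq:Lambda}
\E\Lambda^m\le C^m\qquad(1\le m\le\gamma n/4).
\end{equation}
Thus a set $\mathcal G=\{\Lambda\le C\}$ has probability at least $1-e^{-cn}$. Since $\|X_k\|_2\le\kappa^{1/2}(np_k)^{1/4}$ and $p_k\ge\gamma n$, we have $\|E_k\|_2+\|W_k\|_2\le C\Lambda$. Restricted to $\mathcal G$, the matrices $N_k$ and $E_k$ are bounded and are $Cn^{-1/2}$-Lipschitz functions of $G$, from the Frobenius norm to the spectral norm.

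\begin{lemma}\label{lem:resolvent}
Under the conditions of Theorem~\ref{thm:variance}(2), with $q$ small enough, the bound $\|(z-F(W))^{-1}\|_2\le C$ holds for all $z\notin\Omega$ with probability at least $1-Ce^{-cn}$.
\end{lemma}

\begin{proof}
Let $\varrho_2$ be the radius of $\Omega_0$, and take $\varrho(F)<\varrho_1<\varrho_2$. Put $S=F(N)$. Apply Lemma~\ref{lem:norm} and Markov's inequality to the homogeneous parts of $F^j$. For a large fixed $j$, this gives
\[
\|S^j\|_2\le C(j\deg F)^{3/2}|F^j|_1\le\varrho_1^j
\]
outside an event of probability $Ce^{-cn}$. If also $G\in\mathcal G$, then $\|S^l\|_2\le C\varrho_1^l$ for every $l$. In that case $R(z)=(z-S)^{-1}=\sum_lz^{-l-1}S^l$ is bounded on $|z|\ge\varrho_2$.

The difference $F(W)-S$ is a linear combination of boundedly many products. Each contains a factor $M_k=U_kU_k^\top M_k$, $E_k=U_kU_k^\top E_k$ or $E_k^\top=E_k^\top U_kU_k^\top$. Cutting each product between one such $U_k$ and $U_k^\top$ gives
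\[
F(W)=S+\Phi\Psi,\qquad\Phi\in\mathbb C^{n\times r'},\quad\Psi\in\mathbb C^{r'\times n},\quad r'\le Cqn.
\]
Both factors are bounded and $Cn^{-1/2}$-Lipschitz on $\mathcal G$, with constants free of $q$. Their values $\Phi_0,\Psi_0$ at $G=0$ satisfy $\Phi_0\Psi_0=F(M)$.

The entries of $H_l=\Psi S^l\Phi$ are polynomials in the entries of $G$ that involve no conjugates. Hence $\E H_l$ is the value at $G=0$, which is $\Psi_0\Phi_0$ for $l=0$ and zero for $l\ge1$. For unit vectors $u,v$, extend the real and imaginary parts of $u^\top H_lv$ from $\mathcal G$ to bounded $C_ln^{-1/2}$-Lipschitz functions. By \eqref{eq:Lambda}, their means change by at most $C_le^{-cn}$. Gaussian concentration and a union bound over $1/4$-nets give, for fixed $l,\epsilon$ and large $n$,
\[
\Pr\big(G\in\mathcal G,\ \|H_l-\E H_l\|_2>\epsilon\big)\le4\cdot9^{4r'}e^{-c_l\epsilon^2n}.
\]
Given $\epsilon'>0$, truncate the series for $R(z)$ at a fixed length, then choose $\epsilon$, and finally choose $q$. With probability $1-Ce^{-cn}$,
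\[
\sup_{|z|\ge\varrho_2}\|\Psi R(z)\Phi-z^{-1}\Psi_0\Phi_0\|_2\le\epsilon'.
\]
For $z\notin\Omega$, the matrix $(I-z^{-1}\Psi_0\Phi_0)^{-1}=I+\Psi_0(z-F(M))^{-1}\Phi_0$ is bounded. If $\epsilon'$ is small, so is $(I-\Psi R\Phi)^{-1}$. The claim follows from $(z-F(W))^{-1}=R+R\Phi(I-\Psi R\Phi)^{-1}\Psi R$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:variance}]
Let $d=\deg F$. The differential of $\tau$ at $X+G$ is $\tr\{g'(F(W))\,\mathrm dF(W)\}$, and $\|\mathrm dF(W)\|_F\le C\Lambda^dn^{-1/2}\|\mathrm dG\|_F$. Therefore
\begin{equation}\label{eq:grad}
\|\nabla\tau(X+G)\|\le C\Lambda^d\|g'(F(W))\|_2.
\end{equation}
By Cauchy's estimates for the coefficients, the right side is at most $(C\Lambda^d)^D\sup_{|z|\le1}|g|$. Part (1) follows from Lemma~\ref{lem:unbiased} and \eqref{eq:Lambda}. Since $Y+\mathrm iZ'$ has the law of $X+2^{1/2}G$, the same estimates give
\begin{equation}\label{eq:mc}
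\E|\tau(Y+\mathrm iZ')|^2\le n^2C^D\sup_{|z|\le1}|g|^2.
\end{equation}
Every $g$ used below has $\sup_{|z|\le1}|g|\le C^D$, so this bound is polynomial in $n$.

On the event of Lemma~\ref{lem:resolvent}, Cauchy's formula over $\partial\Omega$ gives $\|g'(F(W))\|_2\le C\sup_\Omega|g'|$. Off that event, \eqref{eq:grad} is at most $(C\Lambda^d)^D\sup_{\Omega_0}|g'|$. By the Cauchy--Schwarz inequality and \eqref{eq:Lambda}, this contributes at most $C^De^{-cn}\sup_\Omega|g'|^2$ to the variance bound. As $D\le a\log n$, part (2) follows.

For part (3), define
\[
\mathrm{maj}_m(z)=\sum_{j=m+1}^{2m+1}\binom{2m+1}jz^j(1-z)^{2m+1-j}.
\]
It satisfies $\mathrm{maj}_m(z)+\mathrm{maj}_m(1-z)=1$ and
\begin{equation}\label{eq:maj}
|\mathrm{maj}_m(z)|\le(4|z||1-z|)^m\le3^{-m}\qquad(|z|\le1/16).
\end{equation}
By Runge's theorem and symmetry, there is a real polynomial $g_0$ within $1/16$ of zero on $\Omega_0$ and within $1/16$ of one on the other discs. Take $g=\mathrm{maj}_m\circ g_0$ with $m=\lceil2\log n\rceil$. Then $\tau(X)$ is within $1/n$ of the required count. Bernstein's inequality, applied to $g$ or $g-1$ on each disc, gives $\sup_\Omega|g'|\le Cn^{-2}\log n$. The average $\overline\tau$ of \S~\ref{sec:algorithm} therefore has mean squared error at most $C/n$, and rounding it fails with probability at most $C/n$.
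\end{proof}

\subsection{Proof of Theorem~\ref{thm:threshold}}

\begin{proof}
\textbf{Part (1).} Put $\eta=(s-1)/3$. Choose a finite set $\mathcal A$ of unit vectors in $[0,\infty)^K$ such that every $v\in[0,\infty)^K$ with $\|v\|\ge s$ has $a^\top v\ge1+2\eta$ for some $a\in\mathcal A$. Let $\ell_a=\sum_ka_kx_k$. Then $|\ell_a^d|=1$ for every $d$, and the spectrum of $\ell_a(M)$ lies in $[0,K\kappa]$.

Define $h_0(z)=0$ for $|z|\le1+\eta$ and $h_0(x)=(x-1-\eta)_+$ for $x\in[0,K\kappa]$. The matrix $H=\sum_ah_0(\ell_a(M))$ is positive semidefinite, with norm at most $b_0=|\mathcal A|K\kappa$. For a unit vector $u\in\Jcal$, Assumption~\ref{a:strength} gives
\[
u^\top Hu\ge\max_a\sum_ka_ku^\top M_ku-1-\eta\ge\eta.
\]
Thus $P_\Jcal HP_\Jcal$ has $r_\Jcal$ eigenvalues in $[\eta,b_0]$, and its other eigenvalues are zero.

The domain of $h_0$ is compact with connected complement, and $h_0$ is continuous on it and holomorphic in its interior. By Mergelyan's theorem, for each $\epsilon'>0$ there is a polynomial $h$ within $\epsilon'$ of $h_0$ on this domain. We may take $h$ real with $h(0)=0$. Cauchy's estimates give
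\[
|h(\ell_a)|_1\le\epsilon'\sum_{d\ge1}(1+\eta)^{-d}=\epsilon'/\eta.
\]
Define $F$ by \eqref{eq:F}, using \eqref{eq:Pi} with $\epsilon\le1$. The matrix $F(M)$ is symmetric, and
\[
\|F(M)-P_\Jcal HP_\Jcal\|_2\le3b_0\epsilon+4|\mathcal A|\epsilon',\qquad\varrho(F)\le|\Pi|_1^2|\mathcal A|\epsilon'/\eta.
\]
Choose first $\epsilon$, which fixes $\Pi$, and then $\epsilon'$, so that both bounds are at most $\eta/8$.

Let $\Omega$ be the union of $\Omega_0=\{|z|<\eta/4\}$ and the disc with diameter $(\eta/2,b_0+\eta)$. Every eigenvalue of $F(M)$ is at distance at least $\eta/8$ from the complement of $\Omega$, and exactly $r_\Jcal$ of them lie outside $\Omega_0$. Theorem~\ref{thm:variance}(3) applies with $b=8/\eta$.

\textbf{Part (2).} Let $\lambda=s/K^{1/2}$. Compare the $1\times1$ configuration $A_k=\lambda$ with the $K\times K$ configuration $A'_k=\lambda e_ke_k^\top$. Their signals belong to $\Xcal_n(s,\theta,\kappa,1)$ and have the same singular values. The joint ranks are one and zero. Every block has $\rho\le s^2<1$, so the claim follows from the lower bound proved in \S~\ref{sec:blocks}.

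\textbf{Part (3).} Fix $U$ and $V_k$ with $r$ orthonormal columns, and let $X_k=s^{1/2}(np_k)^{1/4}UV_k^\top$. Then $r_\Jcal=r$. For the alternative, replace $U$ in the first view by
\[
U+\{(\cos\theta-1)Uw+(\sin\theta)z\}w^\top,
\]
where $w$ and $z$ are independent uniform unit vectors in $\R^r$ and $\col(U)^\perp$. These signals are in the class and have $r_\Jcal=r-1$.

Let $w',z'$ be independent copies and $\xi=w^\top w'$. The even moments of a coordinate on the unit sphere of $\R^j$ are at most those of $N(0,1/j)$. Hence the likelihood ratio satisfies
\begin{align*}
\E\Lcal^2&=\E\exp\big[sn\{(1-\cos\theta)^2\xi^2+(\sin^2\theta)\,\xi\,z^\top z'\}\big]\\
&\le\E\exp(2s^2\theta^4n\xi^2)\le(1-4s^2\theta^4n/r)^{-1/2}\le2^{1/2}.
\end{align*}
The total variation distance is at most $(2^{1/2}-1)^{1/2}/2<1/3$, which proves the claim.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:blocks}}\label{sec:blocks}

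\begin{proof}
For blocks $B,B'$, the matrix $\sum_kB_k\otimes B'_k$ is positive semidefinite, and
\begin{equation}\label{eq:words}
\tr\Big(\sum_kB_k\otimes B'_k\Big)^j=\sum_{w\text{ of length }j}\tr w(B)\,\tr w(B').
\end{equation}

\textbf{Sufficiency.} Some block $B$ with $\rho(B)>1$ has different multiplicities in $A$ and $A'$. In $A\oplus A'$, consider the projection onto the sum of all copies of $B$. By Schur's lemma it commutes with every matrix that commutes with all $A_k\oplus A'_k$. By the double commutant theorem it equals $f(A\oplus A')$ for some polynomial $f$.

Let $S_j\ge\rho(B)^j$ be the value of \eqref{eq:words} at $B'=B$, and put
\[
F=S_j^{-1}f\sum_{w\text{ of length }j}\{\tr w(B)\}\,w.
\]
Then $\tr F(B)=1$, $F$ vanishes on all other blocks, and $|F|_1\le|f|_1S_j^{-1/2}$. Fix $j$ so large that $|F|_1<1/\dim B$. The matrix $F(B)$ has an eigenvalue of modulus at least $1/\dim B$.

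Choose the radius of $\Omega_0$ strictly between $|F|_1$ and $1/\dim B$, avoiding the moduli of the eigenvalues of $F(B)$. Add equal small discs about the eigenvalues outside $\Omega_0$. Under either hypothesis, $F(M)$ is orthogonally similar to a direct sum of copies of $F(B)$ and zero. Its resolvent is therefore uniformly bounded off $\Omega$. Theorem~\ref{thm:variance}(3) recovers a known positive multiple of the multiplicity of $B$.

\textbf{Necessity.} Suppose $A^+$ and $(A')^+$ are equivalent, and write $A=A^+\oplus A^-$. By \eqref{eq:words} and the Cauchy--Schwarz inequality, $\|\sum_kB_k\otimes B'_k\|_2^2\le\rho(B)\rho(B')$. Hence $\rho(A^-)<1$.

Under both hypotheses, place the same signal for $A^+$ in a bounded number of leading rows and columns. In the complementary rows and columns, place $X_k^-=(np_k)^{1/4}U(A_k^-)^{1/2}V_k^\top$, with independent uniform orthonormal frames $U,V_k$. Let $\Lcal$ be the likelihood ratio against $X^-=0$, and define $\Lcal'$ likewise from $A'$. With tildes denoting independent copies,
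\[
\E\Lcal^2=\E\exp\sum_k(np_k)^{1/2}\tr\{(A_k^-)^{1/2}U^\top\widetilde U(A_k^-)^{1/2}\widetilde V_k^\top V_k\}.
\]
A real Gaussian $j\times d$ matrix $\Theta$ with polar factor $O$ has $\E(\Theta\mid O)=\mu_jO$, where $\mu_j^2/j\to1$ for fixed $d$. The integrand above is convex in each of $U^\top\widetilde U$ and $\widetilde V_k^\top V_k$ separately. By Jensen's inequality we may replace them in turn by independent Gaussian matrices divided by the corresponding $\mu_j$. Gaussian integration then gives
\[
\E\Lcal^2\le\det\Big\{I-\sum_k(1+o(1))A_k^-\otimes A_k^-\Big\}^{-1/2}\le C.
\]

The bound persists when $X^-$ is multiplied by some $\beta>1$. Moreover, $\Lcal$ is the image of the likelihood ratio for $\beta X^-$ under the Ornstein--Uhlenbeck operator with correlation $1/\beta$. This operator is a contraction from $L^2$ to $L^{1+\beta^2}$ \citep{nelson1973}. Thus $\Lcal$ and $\Lcal'$ have bounded moments of some order greater than two.

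By Jensen's inequality, $\E\Lcal\Lcal'\ge1$, since it is the expected exponential of the inner product of two independent centered signals. For a large constant $T$, the event $\max(\Lcal,\Lcal')>T$ contributes at most $1/2$ to this expectation. Therefore $\E\min(\Lcal,\Lcal')\ge1/(2T)$ for all large $n$. This bounds the sum of the two errors of any test from below.
\end{proof}

\subsection{Proofs of Theorems~\ref{thm:count} and \ref{thm:exponent}}
Let $T_m$ be the Chebyshev polynomial of degree $m$. Let $\mathcal E_R$ be the closed region bounded by the ellipse $\{(z+1/z)/2:|z|=R\}$. A function that is holomorphic near $\mathcal E_R$ and bounded by one on it has Chebyshev coefficients $|a_l|\le2R^{-l}$.

For $0\le\theta<\pi/2$, the disc $\{|z|<1/t\}$ slit along $[0,\cos^2\theta]$ is a ring domain. It has a conformal map $\phi$ onto an annulus $\{1<|z|<R_*\}$ that sends the slit to the unit circle, commutes with conjugation, and is positive to the right of the slit. The function $\psi=(\phi+1/\phi)/2$ takes the same real values on both sides of the slit. It therefore extends to a conformal map of the disc onto the interior of $\mathcal E_{R_*}$, increasing on the real axis and sending $[0,\cos^2\theta]$ to $[-1,1]$. The harmonic function $1-\log|\phi|/\log R_*$ equals one on the slit and zero on the outer circle. Hence, for $\theta>0$,
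\begin{equation}\label{eq:omega}
\omega(t,\theta)=1-\log\phi(1)/\log R_*.
\end{equation}

The lower bounds rest on the following lemma. Given $\lambda$ with $\sum_k\lambda_k^2<1$, put $\mu_1^2=\lambda_1^2$, $\mu_2^2=\sum_{k\ge2}\lambda_k^2$ and $t=\mu_1\mu_2\{(1-\mu_1^2)(1-\mu_2^2)\}^{-1/2}<1$.

\begin{lemma}\label{lem:lower}
Fix $\lambda$, $t_2\in(t,1]$ and $1<\zeta_0<R$. There are $q,c,r_0>0$, free of $\theta$, with the following property. Let $\chi$ be holomorphic near $\mathcal E_R$, with $|\chi|\le1/t_2$ on $\mathcal E_R$ and $\chi([-1,1])\subset[0,\cos^2\theta]$. Suppose $\chi(x_*)=1$, where $x_*=(\zeta+1/\zeta)/2$ and $1<\zeta\le\zeta_0$. Then
\[
\Rcal\{\Fcal_n(\lambda,\theta,r)\}\ge c\,r^{1-\log\zeta/\log R}\qquad(r_0\le r\le qn).
\]
\end{lemma}

\begin{proof}
Take independent uniform orthonormal frames $o_1,\dots,o_{2r}$ in $\R^n$ and $v_{k1},\dots,v_{kr}$ in $\R^{p_k}$. For $y_1,\dots,y_r\in[0,\cos^2\theta]\cup\{1\}$, set
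\[
X_k=\lambda_k^{1/2}(np_k)^{1/4}\sum_{i=1}^ru_{ki}v_{ki}^\top,
\]
where $u_{1i}=o_{2i-1}$ and $u_{ki}=y_i^{1/2}o_{2i-1}+(1-y_i)^{1/2}o_{2i}$ for $k\ge2$. These signals lie in $\Fcal_n(\lambda,\theta,r)$, and $r_\Jcal$ is the number of $y_i$ equal to one. Given the frame vectors of the other terms, the $i$th term is uniformly rotated in spaces of dimensions $n'=n-2r+2$ and $p_k-r+1$. Let $\Lcal_y$ be its likelihood ratio against pure noise when $y_i=y$.

\textbf{One term.} Dropping the index $i$ and integrating out the right singular vectors gives
\[
\E\Lcal_y\Lcal_{y'}=\E\,h_1(u_1^\top u_1')\,h_2(u_2^\top u_2').
\]
Here $h_1,h_2$ are even power series with nonnegative coefficients. Comparing spherical with Gaussian moments shows that the coefficients of $h_k$ are at most those of $\exp(n'\widetilde\mu_k^2x^2/2)$, where $\widetilde\mu_k\to\mu_k$ as $q\to0$.

Let $\Gamma_l$ be the Gegenbauer polynomial for the sphere in $\R^{n'}$, with $\Gamma_l(1)=1$, and let $d_l$ be the dimension of the spherical harmonics of degree $l$. Write $\xi_j$ for a coordinate of a uniform unit vector in $\R^j$, and put $\pi_l=n'(n'+2)\cdots(n'+2l-2)$. We use $d_l\le\pi_l/l!$, the bound $|\Gamma_l|\le1$ on $[-1,1]$, and the formulas of Rodrigues and Laplace \citep[Ch.~2]{atkinson2012}:
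\[
\E h(\xi_{n'})\Gamma_l(\xi_{n'})=\pi_l^{-1}\E h^{(l)}(\xi_{n'+2l}),\qquad\Gamma_l(x)=\E\{x+\mathrm i(1-x^2)^{1/2}\xi_{n'-1}\}^l.
\]
Expand $h_k=\sum_ld_l\beta_{kl}\Gamma_l$, where $\beta_{kl}=\E h_k(\xi_{n'})\Gamma_l(\xi_{n'})$ vanishes for odd $l$. Put $Q_j(y)=\Gamma_{2j}(y^{1/2})$, a polynomial in $y$. Schur orthogonality for the spaces of spherical harmonics yields
\[
\E\Lcal_y\Lcal_{y'}=\sum_jd_{2j}\beta_{1,2j}\beta_{2,2j}Q_j(y)Q_j(y').
\]
In Rodrigues' formula, replace $h_k$ by its majorant and $\xi_{n'+4j}$ by $N(0,1/n')$. This gives
\[
0\le\beta_{k,2j}\le\frac{(n')^j(2j-1)!!}{\pi_{2j}(1-\widetilde\mu_k^2)^{1/2}}\Big(\frac{\widetilde\mu_k^2}{1-\widetilde\mu_k^2}\Big)^j.
\]
Fix $t_1\in(t,t_2)$ and take $q$ small. Since $\pi_{2j}\ge(n')^{2j}$ and $\{(2j-1)!!\}^2\le(2j)!$, every signed measure $\nu$ on $[0,1]$ satisfies
\begin{equation}\label{eq:kernel}
\E\Big(\int\Lcal_y\,\mathrm d\nu(y)\Big)^2\le C\sum_{j\ge0}t_1^{2j}\Big(\int Q_j\,\mathrm d\nu\Big)^2.
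\end{equation}

\textbf{Two priors.} Let $1\le m\le C\log r$. Let $\alpha_0,\dots,\alpha_m$ be the Lagrange weights that extrapolate polynomials of degree $m$ from the points $x_i=\cos(i\pi/m)$ to $x_*$. They sum to one. As $\alpha_i$ has the sign of $T_m(x_i)=(-1)^i$, we also have $\sum_i|\alpha_i|=T_m(x_*)\le\zeta^m$. Put $\nu=\delta_1-\sum_i\alpha_i\delta_{\chi(x_i)}$.

For a polynomial $Q$, let $a_l$ be the Chebyshev coefficients of $Q\circ\chi$. The terms with $l\le m$ cancel, so
\[
\Big|\int Q\,\mathrm d\nu\Big|\le\sum_{l>m}|a_l|(\zeta^l+\zeta^m)\le C(\zeta/R)^m\sup_{|y|\le1/t_2}|Q(y)|.
\]
Choose $a$ with $t_1^a\le1/R$. For $j\le am$ and $|y|\le1/t_2$, Laplace's formula and Minkowski's inequality give
\[
|Q_j(y)|\le\{t_2^{-1/2}+C(j/n)^{1/2}\}^{2j}\le Ct_2^{-j}.
\]
For $j>am$, use $|\int Q_j\,\mathrm d\nu|\le2\zeta^m$. Both parts of the sum in \eqref{eq:kernel} are then at most $C(\zeta/R)^{2m}$.

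The positive and negative parts of $\zeta^{-m}\nu$ have the same mass, which is at most one. Add the same atom at zero to each to obtain probability measures $\nu_+,\nu_-$. Then $\nu_+\{1\}=\zeta^{-m}$ and $\nu_-\{1\}=0$. The corresponding one-term mixtures are within $C_1R^{-m}$ in total variation, for a constant $C_1\ge1$.

\textbf{All terms.} Draw the $y_i$ independently, either all from $\nu_+$ or all from $\nu_-$. Change the law of one $y_i$ at a time, conditioning on the other terms. The two laws of $Y$ are then seen to be within $C_1rR^{-m}$ in total variation. Take the least $m$ that makes this at most $1/4$. Then
\[
\overline r:=r\zeta^{-m}\ge c\,r^{1-\log\zeta/\log R}.
\]
Under $\nu_-$ the joint rank is zero. Under $\nu_+$ it is binomial with mean $\overline r$, and for large $r_0$ it exceeds $\overline r/2$ with probability at least $3/4$. For any estimator, the probabilities of an error of at least $\overline r/4$ under the two priors therefore sum to at least $1/2$. The minimax risk is at least $\overline r/16$.
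\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exponent}]
\textbf{Lower bound.} Apply Lemma~\ref{lem:lower} with $\chi=\psi^{-1}$, $\zeta=\phi(1)$ and $R\in(\zeta,R_*)$. Let $R$ increase to $R_*$ and use \eqref{eq:omega}.

\textbf{Upper bound.} Fix an integer $l\ge1$. The function $T_l(\psi)/T_l(\psi(1))$ equals one at $1$. It is bounded by $2\zeta^{-l}$ on $[0,\cos^2\theta]$ and by $2(R_*/\zeta)^l$ on the disc of radius $1/t$. The Fej\'er means of its Taylor series obey the second bound and converge uniformly on $[0,1]$. Normalizing one of them gives a real polynomial $g_0$ and a disc $\Omega_0$ about zero, of radius greater than $1/t$, such that
\[
g_0(1)=1,\qquad|g_0|\le3\zeta^{-l}\ \text{ on }[0,\cos^2\theta],\qquad|g_0|\le3(R_*/\zeta)^l\ \text{ on }\Omega_0.
\]
Now let
\[
F=f_1(x_1)f_2(x_2),\qquad f_k(x)=\frac{\sum_{j=1}^L(\lambda_kx)^j}{\sum_{j=1}^L\lambda_k^{2j}}.
\]
Since $f_k(0)=0$ and $f_k(\lambda_k)=1$, we have $F(M)=P_1P_2$. Each word of $F^j$ splits uniquely into alternating runs of $x_1$ and $x_2$. Thus $|F^j|=(|f_1||f_2|)^j$ and $|F^j|_1\le(2Lj)^{1/2}|F^j|$. It follows that $\varrho(F)\le|f_1||f_2|$, which decreases to $1/t$ as $L\to\infty$.

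Fix $L$ so that $\varrho(F)$ is less than the radius of $\Omega_0$. As $\|P_1P_2\|_2\le1<1/t$ and $r/n\to0$, Theorem~\ref{thm:variance}(2) applies with $\Omega=\Omega_0$. Take $g(z)=zg_0(z)^m$ with $m=\lceil\log r/(l\log R_*)\rceil$.

The matrix $P_1P_2$ has $r_\Jcal$ unit eigenvalues and at most $r$ other nonzero eigenvalues, all in $[0,\cos^2\theta]$. The bias of $\widehat\tau$ is therefore at most $r3^m\zeta^{-lm}$. By Bernstein's inequality, its standard deviation is at most $Cm3^m(R_*/\zeta)^{lm}$. By \eqref{eq:omega}, both are at most $Cm\,r^{\omega+\log3/(l\log R_*)}$. Since $l$ was arbitrary, the result follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:count}]
\textbf{Upper bounds.} Take $F=\Pi$ from \eqref{eq:Pi} with $\epsilon=1/16$, and $g=\mathrm{maj}_m$. The matrix $\Pi(M)$ has rank at most $Kr$, and $g(0)=0$. By \eqref{eq:maj} and Theorem~\ref{thm:variance}(1), the risk is at most $Kr3^{-m}+C^m$ with $C>1$. Choose $m=1+\lfloor\log r/\log(3C)\rfloor$.

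If $K=2$, use
\[
r_\Jcal=\rank(M_1)+\rank(M_2)-\rank(M_1+M_2).
\]
The nonzero eigenvalues of $P_1+P_2$ are at least $1-\cos\theta$, and $M_1+M_2$ dominates $(P_1+P_2)/\kappa$ and has the same range. So the nonzero eigenvalues of all three matrices lie in $[a_0,2\kappa]$, where $a_0=(1-\cos\theta)/\kappa$. Put
\[
\ell(x)=\frac{2\kappa+a_0-2x}{2\kappa-a_0},\qquad g=1-\frac{T_m(\ell)}{T_m(\ell(0))}.
\]
Then $g(0)=0$, $|g-1|\le2e^{-cm\theta}$ on $[a_0,2\kappa]$, and $|g|\le C^m$ on the unit disc, with constants free of $\theta$. Apply Theorem~\ref{thm:variance}(1) with $F=x_1$, $x_2$ and $x_1+x_2$. The risk is at most $8re^{-cm\theta}+C^m$. Choose $m=1+\lfloor\log r/(2\log C)\rfloor$. In both cases \eqref{eq:mc} gives polynomial running time.

\textbf{Lower bounds.} Take $\lambda_1^2=s^2/2$ and $\lambda_k^2=s^2/\{2(K-1)\}$ for $k\ge2$, so that $t=s^2/(2-s^2)$. With $r'=\min(r,\lfloor qn\rfloor)\ge cr$, we have $\Fcal_n(\lambda,\theta,r')\subset\Xcal_n(s,\theta,\kappa,r)$. The first bound follows from Lemma~\ref{lem:lower} as in the preceding proof.

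For the second, let $\psi_0$ be the conformal map for $\theta=0$, and fix $R>1$ below its value of $R_*$. Write $\psi_0(\cos^2\theta)=1-2\delta$, so that $0<\delta\le C\theta^2$. Set
\[
\chi(x)=\psi_0^{-1}\{(1-\delta)x-\delta\}.
\]
The inner affine map is a contraction toward $-1$, so it sends the convex set $\mathcal E_R$ into itself. Hence $|\chi|\le1/t_2$ on $\mathcal E_R$ for some $t_2>t$ free of $\theta$. Also $\chi([-1,1])=[0,\cos^2\theta]$, and $\chi(x_*)=1$ at $x_*=(1+\delta)/(1-\delta)$. This gives $\log\zeta\le C\theta$. For all small $\theta$, Lemma~\ref{lem:lower} with $\zeta_0=R^{1/2}$ yields $\Rcal\ge cr^{1-C\theta}$.
\end{proof}

\end{document}
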